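\documentclass[a4paper,onecolumn,notitlepage,pre]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\EA}{E^*_{\mathcal{M}_1}}
\newcommand{\EF}{E^*_{\mathcal{M}_2}}
\newcommand{\EH}{E^*_{\mathcal{H}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{An elementary proof of the asymptotic cost of the bipartite
traveling-salesman and 2-factor problems in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take $N$ red and $N$ blue independent uniform points in the unit square or on
the flat unit torus, and let an edge cost the $p$-th power of its length, with
$1\le p<\infty$. We give a short proof that the average optimal costs of the
bipartite traveling-salesman and 2-factor problems are asymptotically twice
that of the assignment, and that for $p=2$ both are asymptotic to
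$$
\frac{1}{\pi}\,\log N\,.
$$
No result on the random assignment problem is assumed. The lower bound of
Ajtai, Koml\'os and Tusn\'ady is obtained by differentiating a single quantity
along the heat flow, and the constant of Ambrosio, Stra and Trevisan from an
explicit transport and Taylor's formula.
\end{abstract}
\maketitle

\section{Introduction}

In the bipartite traveling-salesman problem (TSP) one looks for the cheapest
closed tour through $N$ red and $N$ blue points along which the colors
alternate. If several disjoint loops are allowed one gets the 2-factor problem,
and if the points only have to be paired, the assignment problem. For uniform
random points in a square, with cost the $p$-th power of the distance, $p\ge1$,
Capelli, Caracciolo, Di Gioacchino and Malatesta~\cite{CCDM} found that the
first two problems cost asymptotically twice as much as the third, and hence
$(\log N)/\pi$ when $p=2$. Their scaling argument builds a tour from the optimal
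assignment and a short tour of the blue points. The steps of the latter have
length about $N^{-1/2}$, which is negligible against the length
$(\log N/N)^{1/2}$ of an assignment edge.

The known rigorous route to these statements has three parts, and nearly all
the work is in the last two.
\begin{itemize}
\item[i)] \emph{The comparison with the assignment.} Ambrosio, Goldman and
Trevisan~\cite[Corollary~1.4]{AGT} made the scaling argument rigorous for $p=2$,
in general domains, by ordering the points along a H\"older continuous Peano
curve. They also suggested that it could be adapted to other exponents.
\item[ii)] \emph{The logarithm.} That the assignment edges are so long is the
lower bound of Ajtai, Koml\'os and Tusn\'ady~\cite{AKT}. It is usually proved by
constructing a Lipschitz test function, either scale by scale or, in the short
proofs of~\cite{AST,BL}, through the Lusin approximation theorem for Sobolev
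functions.
\item[iii)] \emph{The constant.} The value $(\log N)/2\pi$ for the assignment
with $p=2$ was predicted from a Poisson equation in~\cite{CLPS}. The proof by
Ambrosio, Stra and Trevisan~\cite{AST} uses Riesz transform bounds and a viscous
Hamilton--Jacobi equation. The simplified proof by Ambrosio and
Glaudo~\cite{AG} uses a refined contractivity estimate for the heat flow, a
stability estimate for flows and an optimality criterion for small maps.
Recently the constants for all finite $p\ge1$ were determined on the
torus~\cite{AGGT}.
\end{itemize}

Here we prove all three parts, on the square and on the torus, without these
tools. For i) we keep the idea of~\cite{CCDM}, but simply sort the points along
strips, which works for every $p\ge1$. For ii) we need no test function. We let
the current carried by the assignment diffuse, and observe that a convex
function of it must decrease by a fixed amount at every scale. We have not seen
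this argument elsewhere. For iii) we keep the smoothed Poisson equation
of~\cite{CLPS,AST}, and control the errors by the distance to the nearest point
and by one elementary moment bound, the same that serves for ii). Apart from
calculus, Fourier series and elementary probability, we use only Birkhoff's
theorem on doubly stochastic matrices and the triangle inequality for the
transport distance.

Section~\ref{model} gives the definitions and the statement.
Section~\ref{scaling} proves part i). Section~\ref{smooth} contains the moment
bound, and Sections~\ref{logarithm} and~\ref{constant} prove parts ii) and iii).

\section{The model}\label{model}

Let $\Omega$ be the square $[0,1]^2$ (open boundary conditions) or the torus
$\mathbb{R}^2/\mathbb{Z}^2$ (periodic boundary conditions), and write $|x-y|$
for the distance in $\Omega$. The red points $r_1,\dots,r_N$ and the blue points
$b_1,\dots,b_N$, with $N\ge2$, are independent and uniform in $\Omega$. The edge
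$(r_i,b_j)$ of the complete bipartite graph $\mathcal{K}_{N,N}$ has weight
$|r_i-b_j|^p$, and the cost of a subgraph is the sum of its weights. We call
$\EA$, $\EF$ and $\EH$ the minimal costs of a perfect matching, of a 2-factor (a
spanning subgraph with all degrees equal to two) and of a Hamiltonian cycle.
Ties are broken by any fixed rule. A bar denotes the average over the points.

\medskip\noindent\textbf{Theorem.}
\emph{With either boundary condition, for every $1\le p<\infty$ there is a
constant $C_p$ such that, for all $N\ge2$,}
\be\label{ratio}
2\le\frac{\overline{\EF}}{\overline{\EA}}
\le\frac{\overline{\EH}}{\overline{\EA}}
\le 2+\frac{C_p}{\sqrt{\log N}}\,.
\ee
\emph{For $p=2$,}
\be\label{value}
\lim_{N\to\infty}\frac{\overline{\EH}}{\log N}
=\lim_{N\to\infty}\frac{\overline{\EF}}{\log N}=\frac1\pi\,.
\ee

We measure the length of an assignment edge by
\be
\ell=\Big(\overline{\EA}/N\Big)^{1/p}.
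\ee
The letters $c$ and $C$ stand for positive constants, which may change from line
to line. They depend only on $p$ and, where these occur, on the parameters $q$
and $\delta$.

\section{Scaling argument}\label{scaling}

A Hamiltonian cycle is a 2-factor. The loops of a bipartite 2-factor have even
length, so that it splits into two perfect matchings. Hence
\be\label{easy}
2\EA\le\EF\le\EH\,.
\ee

For a bound in the other direction, list the blue points in any order, and call
$r_i$ the partner of $b_i$ in the optimal assignment. The two paths
$r_1b_2r_3b_4\cdots$ and $b_1r_2b_3r_4\cdots$ are disjoint and cover all the
points. The edges $(r_1,b_1)$ and $(r_N,b_N)$ join them into a Hamiltonian
cycle, laced like a shoe. (This is the shape of the optimal tour in one
dimension~\cite{CDGM}.) With the convention $b_0=b_1$ and $b_{N+1}=b_N$, its
$2N$ edges are $(r_i,b_{i\pm1})$, of length at most
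$|r_i-b_i|+|b_i-b_{i\pm1}|$. Minkowski's inequality gives
\be\label{lace}
\big(\EH/2\big)^{1/p}\le\big(\EA\big)^{1/p}+T^{1/p},
\qquad T=\sum_{i=1}^{N-1}|b_{i+1}-b_i|^p .
\ee

We choose the order by the classical strip method~\cite{Few}. Cut the square
into $m=\lceil\sqrt N\rceil$ horizontal strips of equal height, numbered
$j=0,\dots,m-1$ from the bottom. For $x=(x_1,x_2)$ in strip $j$ put
$\theta(x)=j+x_1$ if $j$ is even, and $\theta(x)=j+1-x_1$ if $j$ is odd. Then
$x_1$ is the distance from $\theta(x)$ to $2\mathbb{Z}$, and
$|x_2-\theta(x)/m|\le1/m$. Thus, on the square and a fortiori on the torus,
\[
|x-y|\le2\,|\theta(x)-\theta(y)|+2/m\,.
\]
Sort the blue points by their values of $\theta$. These are $N$ independent
uniform numbers in $[0,m]$, so each gap between consecutive values exceeds
$s\in[0,m]$ with probability $(1-s/m)^N\le e^{-Ns/m}$. The $p$-th moment of a
gap is therefore at most $C(m/N)^p$, and $\overline T\le CN^{1-p/2}$. Averaging
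Eq.~\eqref{lace}, again with Minkowski's inequality, we find
\be\label{compare}
\overline{\EH}\le2\,\overline{\EA}\,\Big(1+\frac{C}{\ell\sqrt N}\Big)^p .
\ee

By Eqs.~\eqref{easy} and~\eqref{compare}, the theorem is reduced to two
statements on the assignment:
\begin{align}
\ell^2&\ge c\,\frac{\log N}{N} &&\text{for } p\ge1,\label{akt}\\
\overline{\EA}&=\Big(\frac1{2\pi}+o(1)\Big)\log N &&\text{for } p=2.\label{ast}
\end{align}
We now prove both.

\section{Smoothed densities}\label{smooth}

Add to $x\in\Omega$ a centered Gaussian vector with independent coordinates of
variance $2t$, and fold the result back into $\Omega$, by reflections for the
square and by periodicity for the torus. The density of the point so obtained is
the heat kernel
\be
g_t(x,y)=1+\sum_k e^{-\lambda_kt}\phi_k(x)\phi_k(y)\,.
\ee
The sum is over the nonconstant real orthonormal Fourier modes, with
$-\Delta\phi_k=\lambda_k\phi_k$. They are multiples of
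$\cos(\pi k_1x_1)\cos(\pi k_2x_2)$ on the square, and of $\cos(2\pi k\cdot x)$
and $\sin(2\pi k\cdot x)$ on the torus. Their partial derivatives of order
$j\ge0$ are bounded by $2\lambda_k^{j/2}$. Folding adds up positive images and
does not increase distances, so
\be\label{gauss}
g_t(x,y)\ge\frac{e^{-|x-y|^2/4t}}{4\pi t}\,,\qquad
\int_\Omega|x-y|^2g_t(x,y)\,dy\le4t\,.
\ee

Put $Z(t)=\sum_ke^{-\lambda_kt}$ and
$G(t)=\sum_ke^{-\lambda_kt}/\lambda_k=\int_t^\infty Z(s)\,ds$. Then $1+Z(t)$ is
the square of $\sum_{j\ge0}e^{-\pi^2j^2t}$ or of
$\sum_{j\in\mathbb{Z}}e^{-4\pi^2j^2t}$. Both sums are within $1$ of the
corresponding integral, which is $(4\pi t)^{-1/2}$. Hence, as $t\to0$,
\be\label{weyl}
Z(t)=\frac1{4\pi t}+O(t^{-1/2})\,,\qquad G(t)=\frac1{4\pi}\log\frac1t+O(1)\,.
\ee
In particular $c/t\le Z(t)\le C/t$ for $0<t\le2$.

The smoothed red and blue densities are
$u_t(x)=\frac1N\sum_ig_t(x,r_i)$ and $v_t(x)=\frac1N\sum_ig_t(x,b_i)$. Their
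difference $w_t=v_t-u_t$ and its potential $f_t$, which solves
$-\Delta f_t=w_t$, are
\be
w_t=\sum_ka_ke^{-\lambda_kt}\phi_k\,,\qquad
f_t=\sum_k\frac{a_k}{\lambda_k}e^{-\lambda_kt}\phi_k\,,\qquad
a_k=\frac1N\sum_i\big[\phi_k(b_i)-\phi_k(r_i)\big]\,.
\ee
Let $\av{\cdot}$ be the average over the points and over a uniform
$x\in\Omega$. Let $\|F\|_q=\av{|F|^q}^{1/q}$, where for vectors and matrices
$|F|$ is the Euclidean norm of the entries. From $\overline{a_k^2}=2/N$ we get
\be\label{second}
\av{w_t^2}=\frac{2Z(2t)}N\,,\qquad
\av{|\nabla f_t|^2}=\frac{2G(2t)}N\le\frac{2G(t)}N\,.
\ee
The higher moments obey similar bounds: for $1\le q<\infty$ and $1/N\le t\le1$,
\be\label{moments}
\|u_t-1\|_q+\|w_t\|_q+\|\nabla^2f_t\|_q\le\frac{C}{\sqrt{Nt}}\,,\qquad
\|\nabla f_t\|_q\le C\sqrt{\frac{G(t)}N}\,.
\ee

To see this, take bounded real coefficients $\gamma_k$, not all zero, and set
\[
X=\frac1N\sum_i\xi_i\,,\qquad
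\xi_i=\sum_k\gamma_ke^{-\lambda_kt}\phi_k(r_i)\,,\qquad
\sigma^2=\sum_k\gamma_k^2e^{-\lambda_kt}.
\]
The $\xi_i$ are independent and centered, with variance at most $\sigma^2$. By
Cauchy--Schwarz, $|\xi_i|\le2\sigma\sqrt{Z(t)}\le K\sigma\sqrt N$ for an absolute
constant $K\ge1$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\overline{\exp\big(\pm\sqrt NX/(K\sigma)\big)}\le(1+1/N)^N\le e\,,
\qquad\text{whence}\qquad
\overline{|X|^q}\le C\big(\sigma/\sqrt N\big)^q .
\]
At a fixed $x$, each component of the fields in Eq.~\eqref{moments} is such an
$X$, or the difference of a blue and a red one. For $u_t-1$, $w_t$ and
$\nabla^2f_t$ we have $|\gamma_k|\le2$, so $\sigma^2\le4Z(t)$. For $\nabla f_t$
we have $|\gamma_k|\le2\lambda_k^{-1/2}$, so $\sigma^2\le4G(t)$. This proves
Eq.~\eqref{moments}.

\section{The logarithm}\label{logarithm}

We prove Eq.~\eqref{akt}. By Jensen's inequality $\ell$ is nondecreasing in $p$,
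and gluing the square into a torus can only decrease it. We may therefore take
$p=1$ and work on the torus.

Label the points so that $r_i$ is the optimal partner of $b_i$, and write
$r_i=b_i+D_i$ with $D_i\in\mathbb{R}^2$ of length $|r_i-b_i|$. Send a unit
current along each edge, as in Beckmann's formulation of
transport~\cite{Beckmann}, and smooth it:
\be
J_t(x)=\frac1N\sum_iD_i\int_0^1g_t(x,b_i+sD_i)\,ds\,.
\ee
The kernel is a probability density, solves the heat equation, and depends only
on $x-y$. Therefore
\[
\av{|J_t|}\le\ell\,,\qquad\partial_tJ_t=\Delta J_t\,,\qquad
\operatorname{div}J_t=w_t\,.
\]
We follow the evolution of
\be
\Phi=\sqrt{\ell^2+|J_t|^2}\,,\qquad\text{for which}\qquad
\ell\le\av\Phi\le2\ell\,.
\ee
Here $\ell>0$ is a deterministic number. For fixed $N$ and $t\ge1/N$ all
derivatives of $J_t$ are bounded uniformly in the points, so we may differentiate
under the average. We drop the index $t$. Integrating
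$\partial_t\Phi=(J/\Phi)\cdot\Delta J$ by parts gives
\be\label{dissip}
-\frac{d}{dt}\av\Phi
=\sum_{j=1}^2\av{\frac{\Phi^2|\partial_jJ|^2-(J\cdot\partial_jJ)^2}{\Phi^3}}
\ge\ell^2\av{\frac{|\nabla J|^2}{\Phi^3}}
\ge\frac{\ell^2}2\av{\frac{w^2}{\Phi^3}},
\ee
where the last step is $(\operatorname{div}J)^2\le2|\nabla J|^2$. Now apply
H\"older's inequality to $w^2=(w^2/\Phi^3)^{1/7}\,\Phi^{3/7}\,(w^4)^{3/7}$. For
$1/N\le t\le1$, Eqs.~\eqref{second} and~\eqref{moments} give
$\av{w^2}\ge c/(Nt)$ and $\av{w^4}\le C/(Nt)^2$, so that
\be
\av{\frac{w^2}{\Phi^3}}\ge\frac{\av{w^2}^7}{\av\Phi^3\av{w^4}^3}
\ge\frac{c}{\ell^3Nt}\,.
\ee
The total decrease of $\av\Phi$ is at most $\ell$. Integrating
Eq.~\eqref{dissip} we conclude that
\[
\ell\ge\frac{c}{\ell N}\int_{1/N}^1\frac{dt}t=\frac{c\log N}{\ell N}\,.
\]
This is Eq.~\eqref{akt}, and Eq.~\eqref{ratio} is proved.

The current of a matching was used in~\cite{HPPS}, together with the ergodic
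theorem, to show that a stationary matching of two independent planar Poisson
processes has infinite mean edge length. Following a convex function across
scales is the idea of the Bellman function method. It appears for the matching
problem in~\cite{AGGT}, where a Gaussian limit and a martingale control problem
lead to the sharp constant. For Eq.~\eqref{akt} the explicit function $\Phi$
suffices, at finite $N$.

\section{The constant}\label{constant}

We prove Eq.~\eqref{ast}. Now $p=2$, and $\Omega$ is again the square or the
torus. In each of the two bounds we fix one value of $t$, take $N$ large, and
omit the index $t$ when possible.

\subsection*{Upper bound}

We use the same transport as~\cite{AST}, with $t=\sqrt{\log N}/N$. For two
probability measures on $\Omega$, let $W$ be the minimal root mean square
distance between two random points with these laws. It is a
metric~\cite{Villani}. By Birkhoff's theorem every doubly stochastic matrix is a
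convex combination of permutation matrices, so $\EA/N$ is the value of $W^2$
between the red and the blue empirical measures. By Eq.~\eqref{gauss}, these
measures are within distance $2\sqrt t$ of $u$ and $v$ respectively. Hence
\be\label{triangle}
\ell\le4\sqrt t+\Big(\overline{W^2(u,v)}\Big)^{1/2}.
\ee

The positive densities $\rho_s=(1-s)u+sv$, $0\le s\le1$, solve the continuity
equation $\partial_s\rho_s+\operatorname{div}(\rho_sV_s)=0$ with velocity
$V_s=\nabla f/\rho_s$. This field is smooth, and on the square it is tangent to
the sides. Its flow therefore carries $u$ to $\rho_s$, and finally to $v$; this
is Moser's construction~\cite{Moser}. By Cauchy--Schwarz along the trajectories
and the convexity of $1/\rho$,
\[
W^2(u,v)\le\int_0^1\!\!\int_\Omega\frac{|\nabla f|^2}{\rho_s}\,dx\,ds
\le\int_\Omega\frac{|\nabla f|^2}2\Big(\frac1u+\frac1v\Big)dx\,.
\]
We average, use the symmetry between the colors, and then
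Eqs.~\eqref{second} and~\eqref{moments}:
\be\label{action}
\overline{W^2(u,v)}\le\av{\frac{|\nabla f|^2}u}
\le\|\nabla f\|_2^2+\|\nabla f\|_4^2\,\Big\|\frac1u-1\Big\|_2
\le\frac{2G(t)}N\Big(1+C\Big\|\frac1u-1\Big\|_2\Big).
\ee

To bound $1/u(x)$ we keep only the red point nearest to $x$. If its distance is
$R$, Eq.~\eqref{gauss} gives $u(x)^{-4}\le(4\pi Nt)^4e^{R^2/t}$. For $s\le2$ the
points within distance $\sqrt s$ of $x$ cover an area at least $s/2$, as one sees
by shrinking the square towards $x$ by the factor $\sqrt{s/2}$. Also $R^2\le2$.
So for all $s\ge0$ the probability that $R^2>s$ is at most $e^{-Ns/2}$, and
$\overline{e^{R^2/t}}\le2$ as soon as $Nt\ge4$. Thus $\|1/u\|_4\le CNt$.

This crude bound is enough. With $h=1-u$ we have $1/u-1=h+h^2+h^3/u$, and
Eq.~\eqref{moments} gives
\[
\Big\|\frac1u-1\Big\|_2\le\|h\|_2+\|h\|_4^2+\|h\|_{12}^3\Big\|\frac1u\Big\|_4
\le\frac C{\sqrt{Nt}}\longrightarrow0\,.
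\]
Finally $Nt=o(\log N)$ and, by Eq.~\eqref{weyl}, $2G(t)/\log N\to1/2\pi$.
Equations~\eqref{triangle} and~\eqref{action} now give
\[
\overline{\EA}=N\ell^2\le\Big(\frac1{2\pi}+o(1)\Big)\log N\,.
\]

\subsection*{Lower bound}

Fix $0<\delta<1$ and take $t=N^{\delta-1}$. As in~\cite{AG}, we exploit the
smallness of $\kappa=\max_x|\nabla^2f(x)|$, but we use it only in Taylor's
formula. For a matched pair $r_i=b_i+D_i$, with $D_i$ of length $|r_i-b_i|$,
\[
2\big[f(b_i)-f(r_i)\big]\le-2\nabla f(b_i)\cdot D_i+\kappa|D_i|^2
\le|\nabla f(b_i)|^2+(1+\kappa)|D_i|^2 .
\]
Summing over the optimal assignment we obtain
\be\label{taylor}
(1+\kappa)\EA\ge2\sum_i\big[f(b_i)-f(r_i)\big]-\sum_i|\nabla f(b_i)|^2 .
\ee
The right-hand side does not depend on the labels, so we can average it with the
original independent ones. Its first term equals
$2N\sum_ka_k^2e^{-\lambda_kt}/\lambda_k$, whose average is $4G(t)$.

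In the second term, split $\nabla f(b_i)$ into the field generated by $b_i$
itself and that generated by the other $2N-1$ points. By Cauchy--Schwarz, the
square of the former is at most
\[
\frac C{N^2}\Big(\sum_k\lambda_k^{-1/2}e^{-\lambda_kt}\Big)^2
\le\frac{C\,Z(t)G(t)}{N^2}=o\Big(\frac{G(t)}N\Big).
\]
The latter is evaluated at a uniform point independent of its sources. As in
Eq.~\eqref{second}, its mean square is $(2N-1)G(2t)/N^2\le2G(t)/N$. By
Minkowski's inequality $\sum_i\overline{|\nabla f(b_i)|^2}\le(2+o(1))G(t)$, and
so
\be\label{almost}
\overline{(1+\kappa)\EA}\ge\big(2-o(1)\big)G(t)
=\Big(\frac{1-\delta}{2\pi}-o(1)\Big)\log N\,.
\ee

It remains to remove $\kappa$. Extend the potentials to the plane by their
Fourier series. Then $\nabla^2f_t$ is the Gaussian convolution of
$\nabla^2f_{t/2}$, and $|\nabla^2f_{t/2}|$ is invariant under folding. Jensen's
inequality and the bound $g_{t/2}\le1+4Z(t/2)\le CN$ give, for every $x$ and
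$q\ge1$,
\[
|\nabla^2f_t(x)|^q\le\int_\Omega g_{t/2}(x,y)\,|\nabla^2f_{t/2}(y)|^q\,dy
\le CN\int_\Omega|\nabla^2f_{t/2}(y)|^q\,dy\,.
\]
Choose $q=4/\delta$. By Eq.~\eqref{moments},
$\overline{\kappa^q}\le CN^{1-\delta q/2}=C/N$. Since
$\kappa\le\delta+\delta^{1-q}\kappa^q$ and $\EA\le2N$, it follows that
\[
\overline{(1+\kappa)\EA}\le(1+\delta)\,\overline{\EA}+C\,.
\]
Together with Eq.~\eqref{almost} this yields
\[
\liminf_{N\to\infty}\frac{\overline{\EA}}{\log N}
\ge\frac1{2\pi}\,\frac{1-\delta}{1+\delta}\,.
\]
Letting $\delta\to0$ completes the proof of Eq.~\eqref{ast}, hence of
Eq.~\eqref{value} and of the theorem.

\section{Conclusions}

For uniform points on the square or the torus and every $1\le p<\infty$, we have
shown that the bipartite TSP and 2-factor cost on average twice the assignment,
with relative error $O(1/\sqrt{\log N})$. For $p=2$ we have derived the value
$(\log N)/\pi$, including the estimates on the assignment on which it rests. The
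proof takes advantage of explicit Fourier modes. It does not cover the general
surfaces, domains and densities treated in~\cite{AST,AG,AGT}.

The factor two is also asserted in~\cite{CCDM} for individual instances. It
cannot hold for all of them, as the choice $r_i=b_i$ shows, but it does hold in
probability. Let $A$ be the optimal assignment cost for $p=1$. Moving one point
changes $A$ by at most $\sqrt2$, so its variance is $O(N)$ by the
bounded-differences inequality. By Eq.~\eqref{akt} and Chebyshev's inequality,
$A\ge c\sqrt{N\log N}$ with probability tending to one. On this event, for any
fixed $p\ge1$, we have $\EA\ge N(A/N)^p\ge cN^{1-p/2}(\log N)^{p/2}$. Since
$\overline T\le CN^{1-p/2}$, the ratio $T/\EA$ tends to zero in probability.
Equations~\eqref{easy} and~\eqref{lace} then show that $\EH/\EA$ and $\EF/\EA$
tend to $2$ in probability.

\end{document}
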